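# The Gâteaux Maximum Principle in Vector Optimization: Algebraicity of Smooth Constraint Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies which equality constraints admit the maximum principle (the Fritz John multiplier rule) when the objectives and the inequality constraints are only Gâteaux differentiable. Let $S$ be a connected regular level set of dimension $d$, with no further set constraint, and let $k$ be the total number of objectives and active inequalities. Suppose that $S$ is of class $C^\infty$ and that the principle holds at all its points for all such data, or just for the continuous ones. Then $S$ is analytic and lies in an irreducible algebraic variety of dimension $d$ and degree at most $d!$, and its affine hull has dimension at most $2^d-1$. Both bounds are attained for $k=1$, the second only by pieces of a Segre variety. Moreover, $S$ is affine if $d<2k$, and it lies in an affine space of dimension $d+1$ if $d=2k$. Nonaffine examples exist for every $d\ge 2k$. For $k=1$ and $d\ge2$, algebraicity can fail in class $C^{d-1}$.

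**Keywords** Vector Optimization, Maximum Principle Conditions, Gâteaux Differentiability, Ruled Manifolds.

**AMS Math. Subj. Class.** 90C29, 90C46, 53A20, 14P20

## 1 Introduction

The aim of this paper is to find the equality constraints for which Gâteaux differentiability of the other data is enough to obtain multipliers.

The question comes from Section 5 of Cambini [2]. There the maximum principle for vector problems is stated with Gâteaux differentiable objectives and inequality constraints, and with equality constraints satisfying the hypotheses of Lyusternik's theorem. It is deduced from results on Hadamard directionally differentiable functions. That property does not follow from Gâteaux differentiability, and without it the principle can fail on a parabola (Example 2.1).

Blot [1] shows that Gâteaux differentiability is enough for scalar problems without equalities. When equalities are present he requires, like Halkin [8], Fréchet differentiability of the objective. The Gâteaux principle turns out to hold on some curved manifolds too, such as the hyperboloid of one sheet. One may then ask, in the spirit of Gould and Tolle [7], which constraints make it valid for all objectives.

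Below, $S$ is a connected regular level set of dimension $d$, there is no further set constraint, and $k$ counts objectives and active inequalities.

In Section 3 the validity of the principle at one point is characterized by means of the rays which meet $S$ arbitrarily near that point.

In Section 4 it is proved that a $C^\infty$ manifold obeying the principle at every point is analytic and algebraic. Its degree is at most $d!$ and its affine hull has dimension at most $2^d-1$. The case of equality in the second bound is determined.

In Section 5 the role of $k$ is studied, again for $C^\infty$ manifolds. Nonaffine examples exist exactly when $d\ge2k$. For $d=2k$ they are hypersurfaces of their affine hull. Their largest degree is $k+1$ when $k\le2$, and degree $k+1$ occurs for every $k$.

Finally, Section 6 shows that for $k=1$ no fixed finite order of differentiability gives algebraicity in all dimensions. For surfaces, class $C^2$ is enough and class $C^1$ is not. The results are then compared with the literature on varieties covered by lines.

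## 2 Statement of the problem

Consider the problem

$$P:\quad C\_\max f(x),\qquad g(x)\in V,\qquad h(x)=0,\qquad x\in A,$$

where $A\subseteq\mathbb R^n$ is open, $f:A\to\mathbb R^s$, $g:A\to\mathbb R^m$, $h:A\to\mathbb R^p$, $s\ge1$ and $m\ge0$. The cones $C\subset\mathbb R^s$ and $V\subset\mathbb R^m$ are closed, convex and pointed, with nonempty interior. Put

$$k=s+m,\qquad \Phi=(f,g),\qquad K=\mathrm{Int}(C)\times\mathrm{Int}(V),\qquad S=\{x\in A:h(x)=0\}.$$

The following is assumed throughout.

**$(H_S)$** The function $h$ is of class $C^1$, the set $S$ is nonempty and connected, $J_h(x)$ is surjective for all $x\in S$, and $d=n-p\ge1$.

The tangent space of $S$ at $x$ is $T_x=\mathrm{Ker}(J_h(x))$. The manifold $S$ is called *affine* if it is an open subset of an affine subspace.

Let $x_0\in S$ and $g(x_0)=0$. The point $x_0$ is *locally efficient* if no $x\in S$ near $x_0$ satisfies $\Phi(x)-\Phi(x_0)\in(C\setminus\{0\})\times V$. For $\Phi$ Gâteaux differentiable at $x_0$, the maximum principle of [2], on the cone $U=\mathbb R^n$, reads as follows, where $^+$ denotes the positive polar.

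**$(C_G)$** There is a nonzero $(\alpha_f,\alpha_g,\alpha_h)\in C^+\times V^+\times\mathbb R^p$ such that
$$\alpha_f^TJ_f(x_0)+\alpha_g^TJ_g(x_0)+\alpha_h^TJ_h(x_0)=0.$$

Since $J_h(x_0)$ is surjective, such multipliers have $(\alpha_f,\alpha_g)\neq0$. Separating a subspace from the open convex cone $K$ therefore gives

$$(C_G)\iff J_\Phi(x_0)[T_{x_0}]\cap K=\emptyset. \tag{2.1}$$

**Definition 2.1** Property $(MP)$ holds at $x_0\in S$ if $(C_G)$ is satisfied by every $\Phi$ which is Gâteaux differentiable at $x_0$, has $g(x_0)=0$ and makes $x_0$ locally efficient. Property $(MP_c)$ is the same requirement for those $\Phi$ which are also continuous on $A$ and of class $C^\infty$ on $A\setminus\{x_0\}$. A property holds *on* $S$ if it holds at every point of $S$.

**Example 2.1** Let $h(x)=x_2-x_1^2$, $f(0)=0$ and $f(x)=x_1h(x)^2/(h(x)^2+\|x\|^6)$ for $x\ne0$. Along each ray $h^2$ vanishes to order at most four, so $f$ has Gâteaux gradient $(1,0)$ at the origin. Since $f=0$ on $S$, the origin is a maximizer. But $\nabla h(0)=(0,1)$, so $(MP_c)$ fails. Thus Theorems 5.2 and 5.5 of [2] need the Hadamard assumption of the preceding sections to be retained.

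Three cones are used:

$$\begin{aligned}
F(S,x)&=\{v: x+tv\in S\text{ for all small }t>0\},\\
R(S,x)&=\{v: x+t_jv\in S\text{ for some sequence }t_j\downarrow0\},\\
R_N(x)&=\{v: h(x+tv)=o(t^N)\}\qquad(h\in C^N,\ N\ge1).
\end{aligned}$$

Taylor's formula gives $F(S,x)\subseteq R(S,x)\subseteq R_N(x)\subseteq T_x$.

Locally, after permuting coordinates, $S$ is a graph $y=u(z)$ with $z\in\Omega\subseteq\mathbb R^d$. Points of $S$ are then identified with points of $\Omega$, and $T_x$ with $\mathbb R^d$. In these coordinates

$$R_N(z)=\{v\in\mathbb R^d: D^ju(z)[v^j]=0,\ 2\le j\le N\}.$$

**Definition 2.2** A cone $R$ in a vector space $T$, with $0\in R$, is *$k$-dense* if $\Lambda(R)$ is dense in $\Lambda(T)$ for every linear map $\Lambda:T\to\mathbb R^k$.

A $k$-dense cone is $j$-dense for $j\le k$, and it spans $T$. A cone is $1$-dense exactly when its convex hull is $T$. If $k\le\dim T$, it is enough to test surjective maps $\Lambda$.

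## 3 The maximum principle at a point

The aim of this section is to express $(MP)$ in terms of $S$ alone.

**Lemma 3.1** *A cone $R\subseteq T$ containing $0$ fails to be $k$-dense if and only if there is a linear map $\Lambda:T\to\mathbb R^k$ with*
$$\Lambda(T)\cap K\ne\emptyset,\qquad\Lambda(R)\cap K=\emptyset. \tag{3.1}$$

*Proof* Since $K$ is open, (3.1) excludes $k$-density. Conversely, let $e\in\Lambda(T)\setminus\mathrm{Cl}(\Lambda(R))$. Composing $\Lambda$ with an automorphism, assume $e\in K$. As $\mathrm{Cl}(K)$ is pointed, there is a linear form $\ell$ with $\ell(e)=1$ and $\ell(w)\ge c\|w\|$ on $K$, where $c>0$. Put
$$\Pi_Mw=\ell(w)e+M(w-\ell(w)e).$$
If $\Pi_Mw\in K$, then $\ell(w)>0$ and $\|w/\ell(w)-e\|\le(c^{-1}+\|e\|)/M$. For large $M$ this excludes $w\in\Lambda(R)$. Since $\Pi_Me=e$, the map $\Pi_M\Lambda$ satisfies (3.1). □

**Theorem 3.1** *Property $(MP)$ holds at $x_0$ if and only if $R(S,x_0)$ is $k$-dense in $T_{x_0}$.*

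*Proof* Take $x_0=0$ and write $R=R(S,0)$.

$\Leftarrow$) If $(C_G)$ fails, (2.1) and Lemma 3.1 give $v\in R$ with $J_\Phi(0)v\in K$. Then $\Phi(t_jv)-\Phi(0)\in K$ for points $t_jv\in S$ tending to $0$. Hence $0$ is not locally efficient.

$\Rightarrow$) Suppose that $R$ is not $k$-dense. Take $\Lambda$ as in (3.1), extend it linearly to $\mathbb R^n$, and fix $e\in K$. Define $\Phi=0$ on $S\setminus R$, and $\Phi(x)=\Lambda x-\|x\|^2e$ elsewhere. The second formula applies on an initial segment of every ray, so $\Phi$ has Gâteaux derivative $\Lambda$ at $0$.

For $0\ne x\in R$, the relation $\Phi(x)\in\mathrm{Cl}(K)$ would give $\Lambda x\in K$, which is excluded. Hence $0$ is efficient, while $(C_G)$ fails by (2.1). □

The function just constructed may be discontinuous. For continuous data the following necessary condition will be enough.

**Theorem 3.2** *Let $h\in C^\infty$. If $(MP_c)$ holds at $x_0$, then $R_N(x_0)$ is $k$-dense for every $N$.*

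*Proof* Take $x_0=0$ and suppose that $\Lambda$, extended to $\mathbb R^n$, satisfies (3.1) for the closed cone $R_N=R_N(0)$. Choose a closed ball in $K$ with centre $e$ and radius $\rho>0$, and put $\theta(x)=\rho^{-1}\|\Lambda\|\,\mathrm{dist}(x,R_N)$.

If $v\in R_N$ is nearest to $x$, then $\theta(x)e+\Lambda(v-x)\in\mathrm{Cl}(K)$. As $\Lambda v\notin K$, it follows that
$$\Lambda x-\theta(x)e\notin K\qquad\text{for all }x. \tag{3.2}$$

By a partition of unity, choose $\tilde\theta\in C^\infty(\mathbb R^n\setminus\{0\})$ with $\theta<\tilde\theta<\theta+\|x\|^2$. Set $\Phi(0)=0$ and
$$\Phi(x)=\Lambda x-\tilde\theta(x)\,\frac{\|x\|^{2N+2}}{\|x\|^{2N+2}+\|h(x)\|^2}\,e .$$
This map is continuous, and it is smooth away from $0$.

If $v\in R_N$, then $\tilde\theta(tv)=O(t^2)$. If $v\notin R_N$, then $\|h(tv)\|\ge ct^N$ for some $c>0$ and all small $t>0$. In this case the fraction tends to $0$ and $\tilde\theta(tv)=O(t)$. Thus the Gâteaux derivative of $\Phi$ at $0$ is $\Lambda$.

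On $S\setminus\{0\}$ one has $\Phi=\Lambda x-\tilde\theta e$, which lies outside $\mathrm{Cl}(K)$ by (3.2). So $0$ is efficient and $(C_G)$ fails. □

**Remark 3.1** In [2] a convex set constraint $X$ with nonempty interior is also allowed. If the Gâteaux principle is required at every point for all such $X$, only affine manifolds remain, already for $k=1$ and $h\in C^2$.

Indeed, let $x_0=0$ and $v\in T_0\setminus R_2(0)$. Let $X$ coincide near $0$ with a closed convex cone which has $v$ in its interior and meets $R_2(0)$ only at $0$. Put $f=0$ on $X\cap S$ and $f(x)=v^Tx$ elsewhere. Then $0$ is a maximizer and $f$ has Gâteaux gradient $v$. A form $\alpha_fv^T+\alpha_h^TJ_h(0)$ which is nonpositive on $X$ is also nonnegative at $v$, so it vanishes. This forces $\alpha_f=0$ and $\alpha_h=0$. For this reason the set constraint is omitted here.

## 4 The maximum principle at every point: the smooth case

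In this section $h\in C^\infty$. The aim is to show that the pointwise condition of Theorem 3.2, imposed on all of $S$, forces $S$ to be algebraic.

### 4.1 Algebraicity

Let $\mathcal P_q$ be the space of complex polynomials of degree at most $q$ in $n$ variables. Let $\mathcal I_x$ be the ideal of the polynomials whose restriction to $S$ has zero Taylor series at $x$, and put
$$H_x(q)=\dim\mathcal P_q/(\mathcal I_x\cap\mathcal P_q).$$
The ideal $\mathcal I_x$ is prime, since formal power series form an integral domain. The number $H_x(q)$ is the maximum over $N$ of the rank of the $N$-jet map on $\mathcal P_q$. Hence it is lower semicontinuous in $x$.

The *initial form* of a nonzero Taylor series is its lowest nonzero homogeneous term. Filtering by order of vanishing shows that the initial forms at $x$ of the functions $G|_S$, $G\in\mathcal P_q$, span a space of dimension $H_x(q)$.

For $R\subseteq\mathbb R^d$ define
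$$\mathcal A_q(R)=\{\varphi\in\mathbb C[\xi_1,\dots,\xi_d]:\partial_v^{\,q+1}\varphi=0\ \ \forall v\in R\}.$$
If $R$ contains a basis, the elements of $\mathcal A_q(R)$ have degree at most $q$ in each of the corresponding coordinates. Hence
$$\dim\mathcal A_q(R)\le(q+1)^d. \tag{4.1}$$

Call $z_0$ *$q$-stable* if $\mathrm{dist}(v,R_{q+1}(z))\to0$ as $z\to z_0$, for every $v\in R_{q+1}(z_0)$.

**Lemma 4.1** *The points which are $q$-stable for all $q\ge1$ are dense. At a $q$-stable point $z_0$, the initial form of every $G|_S$ with $G\in\mathcal P_q\setminus\mathcal I_{z_0}$ belongs to $\mathcal A_q(R_{q+1}(z_0))$.*

*Proof* The first assertion follows by Fort's argument [3]. The map $z\mapsto R_{q+1}(z)$ has closed graph. So, for $a\in\mathbb Q^d$, the function $z\mapsto\mathrm{dist}(a,R_{q+1}(z))$ is lower semicontinuous, and hence continuous on a residual set. A point at which all these countably many functions are continuous is $q$-stable for every $q$.

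Now let $w(z)=G(z,u(z))$. If $v\in R_{q+1}(z)$, then
$$w(z+tv)=G\big(z+tv,\;u(z)+tJ_u(z)v\big)+O(t^{q+2}).$$
The first term has degree at most $q$ in $t$. Therefore
$$D^{q+1}w(z)[v^{q+1}]=0\qquad\forall v\in R_{q+1}(z). \tag{4.2}$$

Let $\varphi$ be the initial form of $w$ at $z_0$ and let $r$ be its degree. Only the case $r>q$ needs proof. Fix $\xi\in\mathbb R^d$ and $v\in R_{q+1}(z_0)$, and choose $v_\varepsilon\in R_{q+1}(z_0+\varepsilon\xi)$ with $v_\varepsilon\to v$. One has
$$D^{q+1}w(z_0+\varepsilon\xi)=\varepsilon^{r-q-1}\big(D^{q+1}\varphi(\xi)+O(\varepsilon)\big).$$
Apply this to $v_\varepsilon$, use (4.2) and let $\varepsilon\to0$. The result is $\partial_v^{\,q+1}\varphi(\xi)=0$. □

Two known facts are needed.

- An irreducible complex affine variety of degree at most $\delta$ is the common zero set of polynomials of degree at most $\delta$ ([9], Proposition 3).
- A germ of $d$-dimensional $C^\infty$ submanifold contained in a real analytic germ of dimension $d$ is analytic ([13], Chapter VI, Proposition 3.11).

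**Theorem 4.1** *Let $h\in C^\infty$ and suppose that $(MP_c)$ holds on $S$. Then:*

*i) the Zariski closure $W$ of $S$ in $\mathbb C^n$ is irreducible of dimension $d$, its ideal is $\mathcal I_x$ for every $x\in S$, and its affine Hilbert function satisfies $H(q)\le(q+1)^d$;*

*ii) $\deg W\le d!$, and the affine hull of $S$ has dimension at most $2^d-1$;*

*iii) $S$ is a real analytic submanifold.*

*Proof* By Theorem 3.2 every $R_N(x)$ spans $T_x$. Lemma 4.1 and (4.1) give $H_x(q)\le(q+1)^d$ on a dense set. By lower semicontinuity the same holds on all of $S$.

Let $W_x$ be the irreducible variety defined by $\mathcal I_x$. No nonzero polynomial in $z$ alone belongs to $\mathcal I_x$, so $\dim W_x\ge d$. The bound on $H_x$ then gives $\dim W_x=d$. Since $H_x(q)=\deg(W_x)\,q^d/d!+O(q^{d-1})$, it also gives $\deg W_x\le d!$.

It remains to show that $\mathcal I_x$ does not depend on $x$. Put $\delta=d!$, choose $x^*$ maximizing $H_x(\delta)$, and let $S^*=\{x\in S:\mathcal I_x=\mathcal I_{x^*}\}$.

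*The set $S^*$ is closed in $S$.* At a limit point $x$, continuity of the derivatives gives $\mathcal I_{x^*}\subseteq\mathcal I_x$. These are prime ideals of the same dimension, so they are equal.

*The set $S^*$ is open in $S$.* Let $x\in S^*$, and choose $N$ such that the $N$-jet map on $\mathcal P_\delta$ has rank $H_{x^*}(\delta)$ at $x$. At nearby points this rank cannot be smaller. By the choice of $x^*$, no jet map has larger rank. Hence, near $x$, the spaces $E_z=\mathcal I_z\cap\mathcal P_\delta$ are the kernels of a smooth matrix of constant rank.

Let $G_z$ be a smooth section of this bundle and put $\Psi(z,\zeta)=G_z(\zeta,u(\zeta))$. Then $\partial_\zeta^\beta\Psi(z,z)=0$ for all $z$ and all multi-indices $\beta$. Differentiating with respect to $z_i$, and using the same identity for $\beta+e_i$, gives $\partial_\zeta^\beta\partial_{z_i}\Psi(z,z)=0$. Thus $\partial G_z/\partial z_i\in E_z$.

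A subbundle of a trivial bundle which is stable under differentiation is locally constant. By the first fact above, $W_z$ is the zero set of $E_z$, so $W_z$ is locally constant too.

Since $S$ is connected, $S^*=S$. As $x\in W_x$, the ideal $\mathcal I_{x^*}$ vanishes on $S$. Conversely, every polynomial vanishing on $S$ belongs to it. This proves i), and also ii), because the affine hull has dimension $H(1)-1$. The second fact gives iii). □

**Corollary 4.1** *For $h\in C^\infty$ the following are equivalent:*

*i) $(MP)$ holds on $S$;*

*ii) $(MP_c)$ holds on $S$;*

*iii) $F(S,x)$ is $k$-dense for every $x\in S$.*

*For $k=1$ they mean that each point of $S$ is interior to $d$ segments in $S$ with independent directions.*

*Proof* Clearly i) implies ii), and iii) implies i) by Theorem 3.1. Assume ii). Then $S$ is analytic, so $\bigcap_NR_N(x)$ consists of the directions of the segments in $S$ having $x$ as an interior point, and it equals $F(S,x)$. A decreasing sequence of algebraic sets is eventually constant. Hence $F(S,x)=R_N(x)$ for large $N$, and Theorem 3.2 gives iii). The last assertion follows because this cone is symmetric. □

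### 4.2 The largest affine hull

By Theorem 4.1, at most $2^d-d-1$ equations are needed to describe $S$ locally inside its affine hull. The next example shows that this number cannot be lowered.

**Example 4.1** For $d\ge2$ consider the constraints
$$y_I=\prod_{i\in I}z_i,\qquad I\subseteq\{1,\dots,d\},\ |I|\ge2.$$
They define an affine chart of the Segre variety $(\mathbb{RP}^1)^d\subset\mathbb{RP}^{2^d-1}$. Every line parallel to a coordinate axis in $z$ lifts to a line of $S$, so $(MP)$ holds for $k=1$. The restrictions of $\mathcal P_q$ are the polynomials of degree at most $q$ in each $z_i$. Hence $H(q)=(q+1)^d$, and all the bounds of Theorem 4.1 are attained.

**Theorem 4.2** *Under the assumptions of Theorem 4.1, suppose that the affine hull of $S$ has dimension $2^d-1$. Then a projective transformation of this hull maps $S$ onto an open subset of the Segre variety $(\mathbb{RP}^1)^d$.*

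*Proof* Let $\mathcal E$ be the space of the real functions $G(z,u(z))$ with $G$ affine. By Theorem 4.1 its Taylor series at any point form a space of dimension $2^d$.

Take a $1$-stable point $z_0$, and coordinates $\xi$ associated with a basis contained in $R_2(z_0)$. By Lemma 4.1 the initial forms of $\mathcal E$ lie in the span of the squarefree monomials. By dimension, each of these monomials is an initial form.

Choose $w_{ij}\in\mathcal E$ with initial form $\xi_i\xi_j$, for $i\ne j$. By (4.2), every $v\in R_2(z)$ solves the equations $D^2w_{ij}(z)[v,v]=0$. For $z$ near $z_0$, a nonzero solution has direction close to one of the axes. Near the $i$-th axis, the implicit function theorem shows that the $d-1$ equations with $j\ne i$ define a single line $\mathbb Rv_i(z)$, with $v_i$ smooth. Since $F(S,z)$ is symmetric and spans $\mathbb R^d$,
$$F(S,z)=R_2(z)=\mathbb Rv_1(z)\cup\dots\cup\mathbb Rv_d(z).$$

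Two consequences follow. First, a short segment through $z$ with direction $v_i(z)$ lifts to a segment of $S$, so its direction stays in $R_2$. Hence the integral curves of $v_i$ are straight. Second, all points near $z_0$ are $1$-stable, so the description of the initial forms holds at each of them.

Write $Y_i$ for differentiation along $v_i$. The second consequence gives the following rule.

$(*)$ *If a differential operator of order at most $r$ annihilates $\mathcal E$, then its part of order $r$, written as a polynomial in $Y_1,\dots,Y_d$, contains no squarefree monomial.*

To see this, apply the operator at a point to a function having that monomial as its initial form there. The rule also holds for $\lambda\mathcal E$, where $\lambda$ is any positive smooth function.

By (4.2) and the first consequence, $\mathcal E$ is annihilated by operators $Y_i^2-a_iY_i$. The commutator of two of them has third order part $4Y_iY_j[Y_i,Y_j]$. By $(*)$, the bracket $[Y_i,Y_j]$ is a combination of $Y_i$ and $Y_j$.

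Thus for each $l$ the fields $Y_i$, $i\ne l$, span an involutive distribution. Their first integrals give local coordinates $t_1,\dots,t_d$ in which $Y_i$ is a multiple of $\partial_i$. With new coefficients $a_i$, the space $\mathcal E$ is annihilated by $\partial_i^2-a_i\partial_i$.

The commutator of two of these operators has second order part $2(\partial_ja_i-\partial_ia_j)\partial_i\partial_j$. By $(*)$ it vanishes, so locally $a_i=-2\partial_i\log\lambda$ for some $\lambda>0$. Then $\lambda\mathcal E$ is annihilated by $\partial_i^2-b_i$, where $b_i=\partial_i^2\lambda/\lambda$.

The commutator of two of the latter operators has first order part $2(\partial_jb_i)\partial_j-2(\partial_ib_j)\partial_i$. By $(*)$ again, $b_i$ depends on $t_i$ alone.

Let $\phi_i,\psi_i$ be independent solutions of $\phi''=b_i\phi$, with $\phi_i\neq0$ near the point considered. On a small box, $\lambda\mathcal E$ lies in the span of the $2^d$ products having one factor $\phi_i(t_i)$ or $\psi_i(t_i)$ for each $i$. By dimension it equals this span.

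In the coordinates $\tau_i=\psi_i/\phi_i$, the space $\mathcal E$ is therefore a fixed nonvanishing function times the span of the monomials $\prod_{i\in I}\tau_i$. So a projective transformation maps an open piece of $S$ into the Segre variety. By Theorem 4.1 i), polynomial identities valid on that piece hold on all of $S$. The image is open because the dimensions agree. □

## 5 The maximum principle at every point: the multiobjective case

The aim of this section is to determine how large $d$ must be, compared with $k$, before a curved manifold can obey the principle.

### 5.1 Quadratic forms vanishing on a $k$-dense cone

**Lemma 5.1** *A nonzero quadratic form vanishing on a $k$-dense cone $R\subseteq\mathbb R^d$ has at least $k$ positive and $k$ negative eigenvalues.*

*Proof* Otherwise, after a possible change of sign, the form is $\|a\|^2-\|b\|^2$ in suitable coordinates $(a,b,c)$, with $\dim a\ge1$ and $\dim b\le k-1$. The map $(a,b,c)\mapsto(a_1,b)$ has rank at most $k$. It sends $R$ into the set $|a_1|\le\|b\|$, which is not dense. □

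In dimension $2k$ this lemma does not exclude several independent forms. For instance, all nonzero real combinations of the real and imaginary parts of $\sum\zeta_j^2$ on $\mathbb C^k$ have signature $(k,k)$. They are excluded by the next result. Its proof uses the fact that similar complex symmetric matrices are similar by a complex orthogonal matrix ([6], Chapter XI, Theorem 4).

**Lemma 5.2** *The real quadratic forms vanishing on a $k$-dense cone $R\subseteq\mathbb R^{2k}$ form a space of dimension at most one.*

*Proof* Suppose that $Q_1$ and $Q_2$ are independent and vanish on $R$. Let $B_1,B_2$ be their symmetric matrices, regarded also as complex bilinear forms. By Lemma 5.1 every nonzero real combination is nonsingular, so $M=B_1^{-1}B_2$ has no real eigenvalue.

The first step is to find a $k$-dimensional real subspace on which $Q_1=0$ and $Q_2$ is positive definite. The generalized eigenspaces of $M$ are mutually orthogonal for both forms. Let $Z$ be the sum of those whose eigenvalue has positive imaginary part. Then $\mathbb C^{2k}=Z\oplus\overline Z$, and $B_1$ is nonsingular on $Z$.

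Take a $B_1$-orthonormal basis of $Z$ adapted to these eigenspaces. In it the matrix of $B_2$ is $\Delta+\Gamma$, where $\Delta$ is diagonal with $\mathrm{Im}\,\Delta$ positive definite, and $\Gamma$ is symmetric, nilpotent and commutes with $\Delta$. For $\varepsilon\ne0$ the symmetric matrix $\Delta+\varepsilon\Gamma$ is similar to $\Delta+\Gamma$. Taking $\varepsilon$ small, one obtains a $B_1$-orthonormal basis $w_1,\dots,w_k$ of $Z$ in which $\mathrm{Im}\,B_2(w_i,w_j)$ is a positive definite matrix.

For $0\ne c\in\mathbb R^k$ put $w=e^{-i\pi/4}\sum c_jw_j$ and $v=w+\bar w$. Then
$$Q_1(v)=2\,\mathrm{Re}(-i\|c\|^2)=0,\qquad Q_2(v)=2\,\mathrm{Im}\sum_{j,l}c_jc_lB_2(w_j,w_l)>0 .$$
This gives the required subspace.

Choose coordinates $(a,b)\in\mathbb R^k\times\mathbb R^k$ in which $Q_1=a^Tb$ and the subspace is $b=0$. There is $\varepsilon>0$ such that $Q_2>0$ whenever $a\ne0$ and $\|b\|\le2\varepsilon\|a\|$.

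Write $b=(b_1,b')$ and $\Lambda(a,b)=(a_1,b')$. Suppose that $(a,b)\in R$ has $a_1>1$ and $\|b'\|<\varepsilon$. The equation $a^Tb=0$ gives $|b_1|\le\varepsilon\|a\|$. Hence $\|b\|\le2\varepsilon\|a\|$ and $Q_2(a,b)>0$, which is impossible. Thus $\Lambda(R)$ misses a nonempty open set, contrary to $k$-density. □

### 5.2 The critical dimension

**Theorem 5.1** *Suppose that $(MP)$ holds on $S$.*

*i) If $h\in C^2$ and $d<2k$, then $S$ is affine.*

*ii) If $h\in C^\infty$, $d=2k$ and $S$ is not affine, then the affine hull of $S$ has dimension $d+1$. At each point, the second fundamental form of $S$ in this hull is either zero or of signature $(k,k)$.*

*Proof* The forms $D^2u_j(z)$, $1\le j\le p$, vanish on the $k$-dense cone $R(S,z)$. If $d<2k$ they are zero by Lemma 5.1, and i) follows.

Let $d=2k$ and consider a point where, say, $D^2u_1\neq0$. Nearby, $D^2u_1$ is nonsingular by Lemma 5.1. By Lemma 5.2, $D^2u_j=c_jD^2u_1$ with $c_j$ smooth. The symmetry of third derivatives gives
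$$\partial_lc_j\;\partial_i\partial_ru_1=\partial_ic_j\;\partial_l\partial_ru_1\qquad\text{for all }i,l,r.$$
So $\nabla c_j$ is parallel to every row of a nonsingular matrix of order $d\ge2$, and therefore it is zero.

Hence the functions $u_j-c_ju_1$, $j\ge2$, are locally affine. By Theorem 4.1 i), these $p-1$ independent affine relations hold on all of $S$. The statement on the signature is Lemma 5.1. □

The threshold $2k$ is exact, and for $k\ge2$ it is not reached by quadrics only.

**Example 5.1** Let $E=\{\xi\in\mathbb R^{k+1}:\xi_0+\dots+\xi_k=0\}$, on which the permutations $\sigma$ of $\{0,\dots,k\}$ act. Put
$$R^*=\bigcup_\sigma\{(\xi,\sigma\xi):\xi\in E\}\subset E\times E .$$

*The cone $R^*$ is $k$-dense.* Fix a basis of $E$, and let $[\Lambda_1\ \Lambda_2]$ be a $k\times2k$ matrix of rank $k$. By the Cauchy–Binet formula, $\det(\Lambda_1+\Lambda_2\sigma)$ is a linear combination of the minors of $\sigma$ of all orders $0,\dots,k$. Each minor occurs once, and its coefficient is, up to sign, a maximal minor of $[\Lambda_1\ \Lambda_2]$. So some coefficient is nonzero.

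The minors of order $j$ are the matrix coefficients of the representation $\bigwedge^jE$. These $k+1$ representations are irreducible over $\mathbb C$ and pairwise inequivalent ([5], Proposition 3.12 and Exercise 4.6). By Schur orthogonality their matrix coefficients are linearly independent functions of $\sigma$. Hence $\det(\Lambda_1+\Lambda_2\sigma)\ne0$ for some $\sigma$, and the image of $R^*$ is all of $\mathbb R^k$.

Two manifolds of dimension $2k$ satisfying $(MP)$ are now obtained from Theorem 3.1.

a) The quadric $y=\|\xi\|^2-\|\eta\|^2$, with $(\xi,\eta)\in E\times E$. At each point its feasible directions contain $R^*$.

b) The hypersurface of degree $k+1$
$$a_0a_1\cdots a_k=b_1\cdots b_k,\qquad a_i>0,\ b_i>0 .$$
Positive diagonal maps act transitively on it, so it is enough to consider the point with all coordinates equal to $1$. The map
$$(\xi,\eta)\mapsto\big((\xi_i-\eta_0)_{0\le i\le k},\,(\eta_i-\eta_0)_{1\le i\le k}\big)$$
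is an isomorphism of $E\times E$ onto the tangent space at that point. If $\eta=\sigma\xi$, then
$$\prod_{i=0}^k\big(1+t(\xi_i-\eta_0)\big)=\prod_{i=1}^k\big(1+t(\eta_i-\eta_0)\big).$$
So the feasible directions contain the image of $R^*$. For $k=2$ this hypersurface is the classical Perazzo cubic.

Taking products with $\mathbb R^{d-2k}$ preserves $k$-density. This gives nonaffine examples for every $d\ge2k$.

For one or two criteria, the degree in Example 5.1 b) is the largest possible.

**Theorem 5.2** *Let $h\in C^\infty$, $k\le2$ and $d=2k$. If $(MP)$ holds on $S$, then $\deg W\le k+1$.*

*Proof* For $k=1$ this is Theorem 4.1. Let $k=2$ and suppose that $S$ is not affine. Choose a point $x$ which is $q$-stable for all $q$ and has a nonzero second fundamental form $Q$. Put $R=F(S,x)$. This cone is $2$-dense, and Lemma 4.1 gives $H(q)\le\dim\mathcal A_q(R)$.

The equation $Q=0$ defines a smooth quadric $\Sigma\cong\mathbb{CP}^1\times\mathbb{CP}^1$ in $\mathbb{CP}^3$. It is claimed that the Zariski closure of the directions of $R$ contains a reduced curve $\Gamma\subset\Sigma$ of bidegree $(a,b)$ with $\max(a,b)\ge3$.

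This is clear if the closure is $\Sigma$. Otherwise it consists of a reduced curve $\Gamma$, possibly empty, and finitely many points. Removing finitely many lines from $R$ preserves $2$-density. So Lemma 5.2, applied to real and imaginary parts, shows that every complex quadratic form vanishing on $\Gamma$ is a multiple of $Q$. If $a,b\le2$, some nonzero form of bidegree $(2,2)$ would vanish on $\Gamma$. It would be the restriction of another quadratic form. The claim follows.

A form $\varphi\in\mathcal A_q(R)$ of degree $r$ satisfies $\partial_v^{\,q+1}\varphi=0$ for all $v$ on $\Gamma$. This means that it vanishes to order at least $r-q$ at every point of $\Gamma$. Let $\nu(r,q)$ be the dimension of the space of forms of degree $r$ with this vanishing property, and put $\mu=(r-q)_+$.

The restriction of such a form to $\Sigma$ has bidegree $(r,r)$ and is divisible by the $\mu$-th power of the equation of $\Gamma$. If the restriction is zero, the form is $Q\psi$, where $\psi$ has degree $r-2$ and vanishes to order at least $r-q-1$ along $\Gamma$. Therefore
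$$\nu(r,q)\le\nu(r-2,q-1)+(r+1)\,(r+1-3\mu)_+,$$
with $\nu=0$ if $r<0$ or $q<0$.

The sum over $r$ of the last term is
$$q^3\Big(\int_0^1t^2\,dt+\int_1^{3/2}t(3-2t)\,dt\Big)+O(q^2)=\tfrac58\,q^3+O(q^2).$$
Summing over $q$ gives $H(q)\le\frac5{32}q^4+O(q^3)$. Hence $\deg W\le24\cdot\frac5{32}<4$. □

## 6 The maximum principle under finite differentiability

In this section $k=1$. It is first shown that $C^\infty$ in Theorem 4.1 cannot be replaced by a finite order independent of the dimension.

**Theorem 6.1** *For every $d\ge2$ there is a real function $u$ of class $C^{d-1}$ on a ball of $\mathbb R^d$ whose graph satisfies $(MP)$ at every point and lies in no algebraic hypersurface.*

*Proof* For each $i$, complete the form $\sum_{l\ne i}z_l$ to a basis of the linear forms not involving $z_i$, by adding forms $\ell_{ij}$, $3\le j\le d$. Put
$$P_2=\sum_{i<l}z_iz_l,\qquad P_j=\sum_iz_i^{\,j-1}\ell_{ij}\quad(3\le j\le d),\qquad P_*=P_2+\dots+P_d,$$
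and $\ell(z)=z_1+\dots+z_d$. At each unit vector $e_i$ the forms $P_2,\dots,P_d$ vanish, and their gradients together with $\nabla\ell$ are independent.

By the implicit function theorem there is $\varepsilon>0$ with the following property. For $\|z\|<\varepsilon$ and $|c_j|<\varepsilon$, the system
$$D^jP_*(z)[v^j]+c_j=0\quad(2\le j\le d),\qquad\ell(v)=1 \tag{6.1}$$
has a solution $v_i(z,c)$ near $e_i$. Take $\varepsilon$ so small that any $2d$ vectors $v_i(z,c)$, $-v_i(z,c')$, $1\le i\le d$, positively span $\mathbb R^d$.

Let $\beta$ be a B-spline of degree $d$ with simple knots and support $[1,2]$, so that $\beta\in C^{d-1}$. Put
$$\omega(t)=\sum_{\nu\ge1}\varepsilon_\nu\beta(4^\nu t),\qquad u(z)=P_*(z)+\omega(\ell(z))\quad(\|z\|<\varepsilon).$$
Here $\varepsilon_\nu>0$ is so small that the one-sided derivatives of orders $0,\dots,d$ of the $\nu$-th term are bounded by $2^{-\nu}\varepsilon$. The terms have disjoint supports, and $u\in C^{d-1}$.

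Fix $z$ and a sign, and let $t_0=\ell(z)$. There is a polynomial $\pi$ of degree at most $d$ which has the same value and first derivative as $\omega$ at $t_0$, and which equals $\omega$ along a sequence tending to $t_0$ from the chosen side. For $t_0\ne0$ take the adjacent polynomial piece of $\omega$. For $t_0=0$ take $\pi=0$, using the gaps between the supports.

Put $c_j=\pi^{(j)}(t_0)$ and $v=v_i(z,c)$. By (6.1), the function $t\mapsto P_*(z+tv)+\pi(t_0+t)$ is affine. Hence $v$, taken with the chosen sign, belongs to $R(S,z)$. This cone is therefore $1$-dense, and $(MP)$ holds by Theorem 3.1.

Finally, $S$ contains open pieces of the hypersurfaces $y=P_*+\pi\circ\ell$ for infinitely many distinct $\pi$. Indeed, the first piece of the $\nu$-th term of $\omega$ is a nonzero multiple of $(t-4^{-\nu})^d$. No nonzero polynomial vanishes on all these irreducible hypersurfaces. □

For surfaces this example is sharp. Note that in the next theorem $S$ is not assumed to contain any segment.

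**Theorem 6.2** *Let $d=2$, $k=1$ and $h\in C^2$. Then $(MP)$ holds on $S$ if and only if $S$ is an open subset of a plane, of a hyperbolic paraboloid or of a hyperboloid of one sheet.*

*Proof* $\Leftarrow$) These surfaces contain two lines through each point, so Theorem 3.1 applies.

$\Rightarrow$) Suppose that some component $w$ of $u$ has $D^2w(z_0)\ne0$. By Lemma 5.1, $D^2w$ is nonsingular and indefinite near $z_0$. Any three of its four null rays lie in a closed half-plane. So the $1$-dense cone $R(S,z)$ consists of all four, and $D^2u$ vanishes on them. The null directions form two continuous line fields.

*Every integral curve of these fields is straight.* Otherwise some arc is a graph with nonconstant slope. Between two points with different slopes, take the last point at which the first slope occurs. After an affine change of coordinates, the arc starting there is $\gamma(t)=(t,\eta(t))$, with $\eta(0)=\eta'(0)=0$ and $\eta'(t)>0$ for small $t>0$. Subtracting an affine function, assume $w(0)=0$ and $\nabla w(0)=0$.

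The vector $D^2w(\gamma)\gamma'$ is nonzero and orthogonal to $\gamma'$. Hence
$$\frac d{dt}\nabla w(\gamma(t))=\kappa(t)\,(-\eta'(t),1),$$
with $\kappa$ continuous and nonzero. Changing the sign of $w$ if necessary, assume $\kappa>0$. Then $\partial_1w(\gamma(t))\le0$.

The function $\psi(t)=w(\gamma(t))-\eta(t)\,\partial_2w(\gamma(t))$ satisfies $\psi(0)=0$ and
$$\psi'=\partial_1w(\gamma)-\kappa\eta\le-\kappa\eta .$$
By Taylor's formula, $w(t,0)=\psi(t)+O(\eta(t)^2)$. Moreover,
$$\eta(t)^2=2\int_0^t\eta\eta'=o\Big(\int_0^t\eta\Big).$$
It follows that $w(t,0)<0$ for all small $t>0$. So the null vector $(1,0)$ is not in $R(S,0)$, which is a contradiction.

By Peano's existence theorem, a small disc about $z_0$ is then covered by two transversal families of chords. Distinct chords of one family are disjoint, and $u$ is affine along each chord.

The classical argument for doubly ruled surfaces [10] now applies. Lift three chords of the first family, close to $z_0$, to three lines. Every chord of the second family passing close enough to $z_0$ crosses all three chords. So a neighbourhood of the point in $S$ lies in the affine hull of any two of the three lines. This neighbourhood is not planar, so the lines are pairwise skew and lie in one three-dimensional space. They lie on a nonsingular ruled quadric, which contains all their transversals and hence the neighbourhood.

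The set of points near which $S$ coincides with this quadric is open. At a limit point the two surfaces have the same $2$-jet, so the second fundamental form of $S$ is nonzero. The above argument gives a quadric there, which shares an open piece with the first one and so equals it. Connectedness of $S$ completes the proof. □

The results can now be compared with earlier work.

- The multiplier rules of [1, 2, 8] are sufficient conditions on the data. Theorem 3.1 and Corollary 4.1 give the exact condition on a regular equality constraint under which Gâteaux differentiability of $f$ and $g$ is enough. The condition depends on $s$, $m$, $C$ and $V$ only through $k=s+m$.

- Landsberg [11] shows that lines with high contact at general points are contained in the manifold. Mezzetti and Portelli [14] for $d=3$, and Landsberg [12] in general, bound by $d!$ the number of lines through a general point of a variety, when that number is finite. The bound $d!$ in Theorem 4.1 concerns the degree instead, and it allows infinitely many lines.

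- At a general point of an algebraic variety, Lemma 4.1 is in substance Cartan's prolongation property of fundamental forms (see [4], Theorem 3.3). Bounding a degree through orders of vanishing along rational curves is an idea used by Nadel [15]. Deducing algebraicity from independent families of curves is the theme of [16]. The numerical bounds of Theorem 4.1 may therefore be familiar to specialists when $S$ is already known to be algebraic. Here neither analyticity nor the presence of lines is assumed, and one variety is obtained for the whole of $S$.

Three questions are not settled here: the largest degree for $d=2k$ when $k\ge3$, the least order of differentiability which forces algebraicity when $d\ge3$, and the validity of Theorem 5.1 i) for $h$ of class $C^1$.

## References

[1] Blot J., *On the multiplier rules*, Optimization, vol.65, pp.947-955, 2016; arXiv:1409.2087.

[2] Cambini R., *Necessary Optimality Conditions in Vector Optimization*, Report n.212, Department of Statistics and Applied Mathematics, University of Pisa, 2001.

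[3] Fort M.K., *Points of continuity of semi-continuous functions*, Publicationes Mathematicae Debrecen, vol.2, pp.100-102, 1951.

[4] Fu B. and J.-M. Hwang, *Euler-symmetric projective varieties*, Algebraic Geometry, vol.7, pp.377-389, 2020; arXiv:1707.06764.

[5] Fulton W. and J. Harris, *Representation Theory: A First Course*, Springer-Verlag, New York, 1991.

[6] Gantmacher F.R., *The Theory of Matrices*, vol.2, Chelsea, New York, 1959.

[7] Gould F.J. and J.W. Tolle, *A necessary and sufficient qualification for constrained optimization*, SIAM Journal on Applied Mathematics, vol.20, pp.164-172, 1971.

[8] Halkin H., *Implicit functions and optimization problems without continuous differentiability of the data*, SIAM Journal on Control, vol.12, pp.229-236, 1974.

[9] Heintz J., *Definability and fast quantifier elimination in algebraically closed fields*, Theoretical Computer Science, vol.24, pp.239-277, 1983.

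[10] Hilbert D. and S. Cohn-Vossen, *Geometry and the Imagination*, Chelsea, New York, 1952.

[11] Landsberg J.M., *Is a linear space contained in a submanifold? On the number of derivatives needed to tell*, Journal für die reine und angewandte Mathematik, vol.508, pp.53-60, 1999.

[12] Landsberg J.M., *Lines on projective varieties*, Journal für die reine und angewandte Mathematik, vol.562, pp.1-3, 2003; arXiv:math/0111039.

[13] Malgrange B., *Ideals of Differentiable Functions*, Oxford University Press, London, 1966.

[14] Mezzetti E. and D. Portelli, *On threefolds covered by lines*, Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg, vol.70, pp.211-238, 2000.

[15] Nadel A.M., *The boundedness of degree of Fano varieties with Picard number one*, Journal of the American Mathematical Society, vol.4, pp.681-692, 1991.

[16] Sharipov R. and A. Sukhov, *On CR-mappings between algebraic Cauchy-Riemann manifolds and separate algebraicity for holomorphic functions*, Transactions of the American Mathematical Society, vol.348, pp.767-780, 1996.
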